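# A Sharp Radius of Superlinear Convergence for the Newton-type Incremental Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Newton-type incremental method (NIM) of Rodomanov and Kropotov for a $\mu$-strongly convex sum of $n$ convex functions. Its known regions of superlinear convergence are governed by the largest Lipschitz constant $M$ of a component Hessian. We replace $M$ by a constant $\bar M\in[M/n,M]$ that measures the smoothness of the sum as a whole. With no change to the method or the assumptions, NIM converges quadratically per epoch from distance $c\mu/\bar M$, where $c$ is an absolute constant. This holds for every order of the components. It enlarges the original radius by a factor of order up to $n^{3/2}$, and the best later radius by a factor of order up to $n$. The new radius is optimal up to a constant for every $n$ and every order of magnitude of $M/\bar M$.

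## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbf R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)+\frac\mu2\|x\|^2\Big],\tag{1}$$

where $\mu>0$ and each $f_i$ is convex with a Lipschitz-continuous Hessian. Let $M>0$ be the smallest common Lipschitz constant of the $\nabla^2f_i$, and let $M_f$ be the Lipschitz constant of $\nabla^2f$. We write $x^*$ for the minimizer and put $\mu_*:=\lambda_{\min}(\nabla^2f(x^*))\ge\mu$. Unmarked norms are Euclidean or spectral.

**Context.** NIM refreshes the quadratic model of one component per iteration. Rodomanov and Kropotov [1, Theorem 1] proved that its rate is R-superlinear and $n$-step R-quadratic when it starts within $2\mu/(M\sqrt n)$ of $x^*$. Newton's method converges from any distance below $2\mu/M_f$. These radii differ by more than $\sqrt n$. When the components are non-quadratic in different directions, as in most data-fitting problems, $M_f$ is much smaller than $M$. We determine how much of this gap is real.

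**Contributions.** We prove that the convergence radius of NIM is of order $\mu_*/\bar M$. Here $\bar M$ is obtained by averaging over the components *before* maximizing over directions. The bound has no further dependence on $n$, $d$ or the condition number, not even a logarithmic one. For linear models we obtain the explicit radius $\mu_*/(15\bar M)$. We also give a matching lower bound, and show that $\bar M$ cannot be replaced by $M_f$.

**Related work.** The closest results are [1], its proximal extension [2], and the analysis of randomized selection by Kovalev, Mishchenko and Richtárik [3]. They rest on estimates of the form

$$\|x_{k+1}-x^*\|\le\frac{M}{2\mu n}\sum_{i=1}^n\|v_k^i-x^*\|^2,$$

where $v_k^i$ are the model centers. This inequality already gives convergence from any distance below $2\mu/M$, so removing the factor $\sqrt n$ is not our contribution. We know of no earlier radius for NIM of larger order than $\mu_*/M$. The analyses of IQN [4] and CIAG [5] also use Lipschitz constants of individual Hessians.

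Tsedenov and Kovalev [6] and Zhang, Chen, Li and Zhang [7] recently obtained near-optimal global oracle complexities for convex finite sums, $\tilde O(n+n^{6/7}\epsilon^{-2/7})$ and $\tilde O(n+n^{5/7}\epsilon^{-2/7})$, under mean-square and individual Hessian smoothness respectively. Their methods use random sampling and full-batch snapshots. Those results do not cover NIM, and our local result does not improve their complexities.

For first-order methods, Cai, Lin and Diakonikolas [8] replace component constants by data-dependent ones in shuffled SGD. Sun and Hong [9] and Li et al. [10] compare cyclic coordinate methods with their full-gradient counterparts on quadratic problems. They use triangular truncation, which costs logarithmic factors.

Our proof borrows three tools from analysis: the Christ–Kiselev lemma [11], the decomposition of a path of finite variation into step functions [12, 13], and Marchaud's argument for finite differences [14]. We prove the versions we need.

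## 2 Method NIM

We recall the method of [1] with unit step size. At iteration $k\ge0$ it holds centers $v_k^1,\dots,v_k^n$ and the model

$$m_k(x):=\frac1n\sum_{i=1}^n\Big[f_i(v_k^i)+\nabla f_i(v_k^i)^\top(x-v_k^i)+\frac12(x-v_k^i)^\top\nabla^2f_i(v_k^i)(x-v_k^i)\Big]+\frac\mu2\|x\|^2 .$$

It sets $x_{k+1}:=\operatorname{argmin}_x m_k(x)$, selects an index $i_k$, and moves that one center to $x_{k+1}$.

Epoch $t\ge1$ consists of the iterates $x_k$ with $(t-1)n<k\le tn$. We assume that each index is selected once per epoch. The order may change between epochs and may be chosen adaptively. The cyclic order is a special case. *Starting from $x_0$* means that $v_0^i=x_0$ for all $i$.

## 3 Convergence analysis

We state the results here and prove them in the appendices. Define

$$M_i(h):=\sup_{x,\ t\ne0}\frac{\big|h^\top[\nabla^2f_i(x+th)-\nabla^2f_i(x)]h\big|}{|t|},\qquad \bar M:=\sup_{\|h\|=1}\frac1n\sum_{i=1}^nM_i(h).$$

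Clearly $\bar M\le M$, so this introduces no new assumption. Lemma 1 shows that $\bar M\ge\max\{M_f,M/n\}$.

**Theorem 1** (local convergence rate)**.** *There are absolute constants $c,C>0$ with the following property. Suppose that, for some $z\in\mathbf R^d$ and $\theta\in(0,c]$,*

$$\bar M\|z-x^*\|+M\max_i\|v_0^i-z\|\le\theta\mu_* .\tag{2}$$

*Then $q:=C\theta\sqrt{\log_2(1/\theta)}\le1/2$, and the iterates of NIM satisfy*

$$\|x_k-x^*\|\le\frac{\mu_*}{\bar M}\,q^{2^{\lceil k/n\rceil}},\qquad k\ge1.\tag{3}$$

*In particular, the errors are bounded by $r_k:=(2\mu_*/\bar M)\,q^{2^{k/n}}$, for which*

$$\lim_{k\to\infty}\frac{r_{k+1}}{r_k}=0,\qquad r_{k+n}=\frac{\bar M}{2\mu_*}r_k^2 .$$

With $z=x_0$, condition (2) admits every starting point within $c\mu_*/\bar M$ of $x^*$. With $z=x^*$, it admits arbitrary centers within $c\mu_*/M$. The constant $c$ given by our proof is small, so the gain over earlier bounds lies in the ratio $M/\bar M$. For linear models the constant is moderate.

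**Theorem 2** (linear models)**.** *Let $f_i(x)=\phi_i(a_i^\top x)$. If* (2) *holds with $\theta\le1/15$, then* (3) *holds with $q=5\theta$.*

**Theorem 3** (lower bounds)**.** *Consider NIM with the cyclic order.*

*(a) There is an absolute constant $C'$ such that, for all integers $1\le m\le n$, some problem* (1) *in $\mathbf R^2$ has $n/m\le M/\bar M\le C'n/m$, and NIM fails to converge on it from every $x_0$ with $\|x_0-x^*\|\ge C'\mu_*/\bar M$.*

*(b) For every $r>0$ there is a problem* (1) *with $n=2$, $d=1$ and $f(x)=\frac52x^2$, hence $M_f=0$, on which NIM diverges from $x_0=r$.*

## 4 Examples

**Linear models.** If $L_i$ is the Lipschitz constant of $\phi_i''$, then

$$M=\max_iL_i\|a_i\|^3,\qquad \bar M=\max_{\|h\|=1}\frac1n\sum_{i=1}^nL_i|a_i^\top h|^3 .$$

Take $L_i\equiv L$, as in logistic regression, and let the $a_i$ be independent standard Gaussian vectors. Chevet's inequality [17, Section 8.7] bounds the expectation of $\max_{\|h\|=1}\|(a_i^\top h)_i\|_3$ by $O(\sqrt d+n^{1/3})$. For $n\ge d^{3/2}$, Gaussian concentration then gives $\bar M=O(L)$ and $M=\Omega(Ld^{3/2})$ with high probability. The guaranteed radius grows by a factor of order $d^{3/2}$.

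**Sparse components.** Suppose $f_i$ depends only on a set $J_i$ of coordinates, and each coordinate lies in at most $\Delta$ of these sets. For unit $h$ we have $\sum_iM_i(h)\le M\sum_i\|h_{J_i}\|^2\le\Delta M$. The radius is therefore at least $cn\mu_*/(\Delta M)$.

**Shifted components.** Let $M_{\rm sh}$ be the supremum, over all $z_1,\dots,z_n$, of the Hessian Lipschitz constant of $\frac1n\sum_if_i(\cdot+z_i)$. For regression losses $\phi(a_i^\top x-b_i)$, this is the worst value of $M_f$ over the labels. If the components are $C^3$, then

$$M_{\rm sh}\le\bar M\le2M_{\rm sh}.$$

The first inequality holds because shifts do not change $\bar M$. For the second, put $s_i(h):=\sup_xD^3f_i(x)[h,h,h]$. Convexity on lines gives $s_i(h)\ge0$, so $M_i(h)\le s_i(h)+s_i(-h)$. Also $\frac1n\sum_is_i(\pm h)\le M_{\rm sh}\|h\|^3$.

Thus, on a family of such problems closed under shifts, NIM has the same radius as the classical uniform guarantee for Newton's method, up to an absolute constant.

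## A Local convergence rate: proof

### A.1 Outline of the proof and notation

The constant $\bar M$ controls the components when all of them are displaced by the same vector. In NIM each has its own displacement. We handle this by tracking how much the iterates vary within an epoch.

1. The initial model is accurate (Lemma 1).
2. A sequence of small variation is a sum of sequences with few distinct values (Lemma 2).
3. Convexity bounds Hessian differences through the directional constants (Lemma 3).
4. Hence centers of small variation give an accurate model (Lemma 4).
5. Conversely, an accurate model produces iterates of small variation (Lemmas 5 and 6).

**Normalization.** Put $r_*:=\mu_*/\bar M$ and $S:=\mu_*^{1/2}\nabla^2f(x^*)^{-1/2}$, so that $\|S\|\le1$. Substitute $x=x^*+r_*Sy$ and define

$$g_i(y):=\frac{f_i(x)+\frac\mu2\|x\|^2}{n\mu_*r_*^2},\qquad p_i(h):=\Big(\frac{M_i(Sh)}{n\bar M}\Big)^{1/3}.$$

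Each $g_i$ is convex, $p_i(th)=|t|p_i(h)$, and $t\mapsto h^\top\nabla^2g_i(y+th)h$ is $p_i(h)^3$-Lipschitz for every $y$. Moreover,

$$\sum_i\nabla g_i(0)=0,\qquad\sum_i\nabla^2g_i(0)=I,\qquad\sum_ip_i(h)^3\le\|h\|^3 .\tag{4}$$

Taylor models commute with this substitution, and $\|x-x^*\|\le r_*\|y\|$. We work in the variable $y$.

**Model errors.** Let

$$E_i(v):=\nabla^2g_i(v)-\nabla^2g_i(0),$$
$$b_i(v):=\nabla^2g_i(v)v-\nabla g_i(v)+\nabla g_i(0)=\int_0^1[E_i(v)-E_i(sv)]v\,ds .$$

For a tuple $v=(v_1,\dots,v_n)$, put

$$\mathcal E(v):=\max_{\|u\|=\|w\|=1}\sum_i|u^\top E_i(v_i)w|,\qquad\mathcal B(v):=\max_{\|u\|=1}\sum_i|u^\top b_i(v_i)| .$$

Consider an epoch that begins with centers $v$, and relabel the components in the order of their selection. By (4), its iterates $y_1,\dots,y_n$ solve

$$(I+\mathbf E_k)y_k=\mathbf b_k,\qquad \mathbf E_k:=\sum_{j<k}E_j(y_j)+\sum_{j\ge k}E_j(v_j),\qquad \mathbf b_k:=\sum_{j<k}b_j(y_j)+\sum_{j\ge k}b_j(v_j).\tag{5}$$

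The next epoch begins with centers $y=(y_1,\dots,y_n)$.

**Variation.** For a sequence $y_1,\dots,y_n$, set $y_0:=0$ and

$$V_\nu(y):=\max_{0=k_0<k_1<\dots<k_J\le n}\Big(\sum_{a=1}^J\|y_{k_a}-y_{k_{a-1}}\|^\nu\Big)^{1/\nu}.$$

Note that $\|y_k\|\le V_\nu(y)$ for every $k$.

### A.2 Auxiliary lemmas

**Lemma 1** (initial centers)**.** *We have $M_f\le\bar M$ and $M\le n\bar M$. Under* (2)*, the initial centers satisfy $\mathcal E\le\theta$ and $\mathcal B\le\theta^2/2$.*

*Proof.* Let $\mathcal T_i$ be the set of third derivatives, at all points, of all mollifications of $f_i$. Put $\tau_i(h,u,w):=\sup_{T\in\mathcal T_i}|T[h,u,w]|$. This function is symmetric and is a seminorm in each argument. Mollification gives

$$|u^\top[\nabla^2f_i(x+h)-\nabla^2f_i(x)]w|\le\tau_i(h,u,w)\le M\|h\|\|u\|\|w\|,\qquad\tau_i(h,h,h)\le M_i(h).$$

Banach's theorem [15] states that the norm of a symmetric trilinear form $T$ on a Euclidean space equals $\max_{\|h\|=1}|T[h,h,h]|$. Apply it to $\frac1n\sum_i\pm T_i$, with arbitrary signs and arbitrary $T_i\in\mathcal T_i$. This yields

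$$\frac1n\sum_i\tau_i(h,u,w)\le\bar M\|h\|\|u\|\|w\|,$$

which proves the first two claims.

Let $e_i:=v_0^i-x^*=r_*Sv_i$. Then

$$|u^\top E_i(v_i)w|\le\frac{\tau_i(e_i,Su,Sw)}{n\mu_*},\qquad|u^\top b_i(v_i)|\le\frac{\bar M\,\tau_i(e_i,e_i,Su)}{2n\mu_*^2}.$$

Split $e_i=(z-x^*)+(v_0^i-z)$, and write $r:=\|z-x^*\|$ and $\delta:=\max_i\|v_0^i-z\|$. Using $\bar M\le M$, we get

$$\mathcal E\le\frac{\bar Mr+M\delta}{\mu_*}\le\theta,\qquad\mathcal B\le\frac{\bar M(\bar Mr^2+2Mr\delta+M\delta^2)}{2\mu_*^2}\le\frac{\theta^2}2.\qquad\square$$

The next lemma uses the decomposition of [12, 13].

**Lemma 2** (step decomposition)**.** *Let $V_\nu(y)\le\rho$ with $\rho>0$. Then $y=\sum_{l\ge1}h^l$ for sequences $h^l$ with the following property. If $r>0$ and nonnegative functions $\Phi_k$ satisfy $\sum_k\Phi_k(h)\le A\|h\|^r$ for all $h$, then*

$$\sum_k\Phi_k(h_k^l)\le2A(3\rho)^r\,2^{l(\nu-r)}.\tag{6}$$

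*Consequently, if seminorms $s_k$ satisfy $\|(s_k(h))_k\|_{5/2}\le\beta\|h\|$ for all $h$, then every sequence $y$ satisfies*

$$\|(s_k(y_k))_k\|_{5/2}\le27\beta\,V_2(y).\tag{7}$$

*Proof.* Let $\bar y^0:=0$. For $l\ge1$, start from $\bar y_0^l:=0$. Set $\bar y_k^l:=y_k$ if $\|y_k-\bar y_{k-1}^l\|>2^{-l}\rho$, and $\bar y_k^l:=\bar y_{k-1}^l$ otherwise. Then $\|y_k-\bar y_k^l\|\le2^{-l}\rho$ for all $l\ge0$. By the definition of $V_\nu$, the sequence $\bar y^l$ jumps at most $2^{l\nu}$ times.

The difference $h^l:=\bar y^l-\bar y^{l-1}$ therefore takes at most $2\cdot2^{l\nu}$ nonzero values, each of norm at most $3\cdot2^{-l}\rho$. Applying the hypothesis once for each value gives (6).

For (7), take $\nu=2$, $r=5/2$ and $\Phi_k=s_k^{5/2}$. Sum over $l$ by Minkowski's inequality, and use $3\cdot2^{2/5}\sum_{l\ge1}2^{-l/5}<27$. □

Bounds on pure derivatives do not in general bound mixed derivatives of the same order [16]. So we cannot simply estimate a Hessian difference by $p_i(h)p_i(u)p_i(w)$. Convexity supplies a substitute.

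**Lemma 3** (mixed derivatives)**.** *Let $g=g_i$ and $p=p_i$. For all $y,h,u,w\in\mathbf R^d$ and every integer $N\ge1$,*

$$|u^\top[\nabla^2g(y+h)-\nabla^2g(y)]w|\le37\sqrt{Q(u)Q(w)},$$

*where $Q(u):=2^{-N}u^\top\nabla^2g(y)u+Np(h)p(u)^2$.*

*Proof.* *Step 1.* Let $\chi\in C^2(\mathbf R^2)$ satisfy $|\chi|\le1$, and let $\partial_a^2\chi$ be $8$-Lipschitz in the $a$th variable for $a=1,2$. We claim that $|\partial_1\partial_2\chi|\le12$.

Let $\delta_{a,t}$ be the central difference quotient with step $t$ in variable $a$. Its norm on bounded functions is at most $1/t$. Taylor's formula gives $\|\delta_{a,t}\chi-\partial_a\chi\|_\infty\le\frac43t^2$, hence $\|(\delta_{a,t}-\delta_{a,2t})\chi\|_\infty\le7t^2$. The function

$$(\delta_{1,t}\delta_{2,t}-\delta_{1,2t}\delta_{2,2t})\chi=\delta_{2,t}(\delta_{1,t}-\delta_{1,2t})\chi+\delta_{1,2t}(\delta_{2,t}-\delta_{2,2t})\chi$$

is thus bounded by $11t$. Sum over $t=\frac12,\frac14,\dots$ and use $|\delta_{1,1}\delta_{2,1}\chi|\le1$. This proves the claim.

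*Step 2.* Put $\gamma(s):=u^\top\nabla^2g(y+sh)w$ and $P:=p(h)p(u)p(w)$. Let $\Delta_\sigma$ be the forward difference with step $\sigma>0$. Choose numbers $P_h>p(h)$, $P_u>p(u)$ and $P_w>p(w)$. The function

$$\varphi(x):=g(x+3\sigma h)-3g(x+2\sigma h)+3g(x+\sigma h)-g(x)$$

satisfies $|\varphi|\le(\sigma P_h)^3$. The absolute values of its four coefficients sum to $8$. Hence Step 1 applies to

$$\chi(s_1,s_2):=(\sigma P_h)^{-3}\,\varphi\big(y+sh+\sigma P_h(s_1u/P_u+s_2w/P_w)\big).$$

Here $\partial_1\partial_2\chi(0)=\Delta_\sigma^3\gamma(s)/(\sigma P_hP_uP_w)$. Letting the three numbers decrease to their lower limits gives $\|\Delta_\sigma^3\gamma\|_\infty\le12\sigma P$.

*Step 3.* Since $\gamma$ is Lipschitz, $\Omega:=\sup_\sigma\|\Delta_\sigma^2\gamma\|_\infty/\sigma$ is finite. The identity

$$\Delta_{2\sigma}^2\gamma(s)-4\Delta_\sigma^2\gamma(s)=\Delta_\sigma^3\gamma(s+\sigma)+3\Delta_\sigma^3\gamma(s)$$

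gives $\Omega\le\Omega/2+12P$. Therefore

$$\|\Delta_\sigma^2\gamma\|_\infty\le24\sigma P.\tag{8}$$

Because $\Delta_{2\sigma}-2\Delta_\sigma=\Delta_\sigma^2$, the quotient $\Delta_\sigma\gamma(0)/\sigma$ changes by at most $12P$ when $\sigma$ doubles. It follows that

$$|\gamma(1)-\gamma(0)|\le2^{-N}|\gamma(2^N)|+2^{-N}|\gamma(0)|+12NP.\tag{9}$$

*Step 4.* Apply (8) with $w=u$ and $\sigma=2^N$ at the point $s=-2^N$. Since $\nabla^2g(y-2^Nh)\succeq0$, we obtain

$$2^{-N}u^\top\nabla^2g(y+2^Nh)u\le2^{1-N}u^\top\nabla^2g(y)u+24p(h)p(u)^2\le24Q(u).$$

The same bound holds for $w$. By the Cauchy–Schwarz inequality for positive semidefinite forms and the definition of $Q$, the three terms in (9) are at most $24$, $1$ and $12$ times $\sqrt{Q(u)Q(w)}$. □

### A.3 Main estimate

**Lemma 4** (main estimate)**.** *There are absolute constants $K\ge1$ and $\rho_*\in(0,\frac12]$ such that $\omega(\rho):=K\rho\log_2(1/\rho)\le1/216$ on $(0,\rho_*]$ and the following holds. If $0<\rho\le\rho_*$ and $V_{5/2}(y)\le\rho$, then*

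$$\mathcal E(y)\le\omega(\rho),\qquad\mathcal B(y)\le\rho\,\omega(\rho).$$

*Proof.* Take $h^l$ and $\bar y^l$ from Lemma 2 with $\nu=5/2$. Put $N_0:=\lceil\log_2(1/\rho)\rceil$ and $\eta_l:=4\rho\,2^{-l/6}$. By (4) and (6),

$$\sum_ip_i(h_i^l)^3\le\eta_l^3.\tag{10}$$

Fix $s\in[0,1]$, and define

$$G_i^l:=\nabla^2g_i(s\bar y_i^{l-1}),\qquad D_i^l:=G_i^{l+1}-G_i^l,\qquad Q_i^{l,N}(u):=2^{-N}u^\top G_i^lu+Np_i(h_i^l)p_i(u)^2.$$

Then $E_i(sy_i)=\sum_lD_i^l$. Lemma 3 gives $|u^\top D_i^lw|\le37\big(Q_i^{l,N}(u)Q_i^{l,N}(w)\big)^{1/2}$.

We first show by induction on $l$ that $\sum_iG_i^l\preceq2I$. For $l=1$ the sum equals $I$. Suppose the bound holds up to $l$. For unit $u$ and $N\ge N_0+l$, Hölder's inequality with (4) and (10) gives

$$\sum_iQ_i^{l,N}(u)\le2^{1-N}+N\eta_l\le2N\eta_l.\tag{11}$$

Taking $N=N_0+l$ and using the Cauchy–Schwarz inequality, we get for unit $u,w$

$$\sum_i|u^\top D_i^lw|\le74(N_0+l)\eta_l .$$

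The right-hand sides sum over $l\ge1$ to at most $C_1\rho N_0$, where $C_1$ is absolute. Choose $\rho_*$ so that $C_1\rho N_0\le1$ whenever $\rho\le\rho_*$. Then $\sum_iG_i^{l+1}\preceq2I$, which completes the induction. The case $s=1$ also gives $\mathcal E(y)\le C_1\rho N_0$.

To bound $\mathcal B$, fix $l,j\ge1$ and take $N=N_0+l+j$. Inequality (6) with $\Phi_i(h)=h^\top G_i^lh$ yields

$$\sum_i(h_i^j)^\top G_i^lh_i^j\le36\rho^22^{j/2}.$$

Together with (10) and Hölder's inequality, this gives

$$\sum_iQ_i^{l,N}(h_i^j)\le36\rho^32^{-l-j/2}+N\eta_l\eta_j^2\le2N\eta_l\eta_j^2 .$$

Combining this with (11), we obtain for unit $u$

$$\sum_i|u^\top E_i(sy_i)y_i|\le\sum_{l,j\ge1}\sum_i|u^\top D_i^lh_i^j|\le74\sum_{l,j\ge1}(N_0+l+j)\eta_l\eta_j\le C_2\rho^2N_0,$$

where $C_2$ is absolute. The bound holds for every $s\in[0,1]$, so the integral formula for $b_i$ gives $\mathcal B(y)\le2C_2\rho^2N_0$.

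Finally, $N_0\le2\log_2(1/\rho)$. Take $K:=\max\{1,2C_1,4C_2\}$, and decrease $\rho_*$ until $\omega\le1/216$ on $(0,\rho_*]$. □

### A.4 Variation of the iterates

**Lemma 5** (linear systems)**.** *Let $\mathbf E_1,\dots,\mathbf E_n$ be any matrices with $V_2((\mathbf E_kh)_k)\le\|h\|/54$ for all $h$. Then each $I+\mathbf E_k$ is invertible. For any vectors $\mathbf b_k$, the sequence $y_k:=(I+\mathbf E_k)^{-1}\mathbf b_k$ satisfies $V_{5/2}(y)\le3V_2(\mathbf b)$.*

*Proof.* We have $\|\mathbf E_k\|\le1/54$, so $R_k:=(I+\mathbf E_k)^{-1}$ exists and $\|R_k\|\le54/53$. Put $\mathbf E_0:=0$ and $\mathbf b_0:=0$, and fix $0=k_0<\dots<k_J\le n$. Then

$$y_{k_{a+1}}-y_{k_a}=R_{k_{a+1}}\big[\mathbf b_{k_{a+1}}-\mathbf b_{k_a}-(\mathbf E_{k_{a+1}}-\mathbf E_{k_a})y_{k_a}\big].\tag{12}$$

Define the seminorms $s_{k_a}(h):=\|(\mathbf E_{k_{a+1}}-\mathbf E_{k_a})R_{k_a}h\|$ for $1\le a<J$, and $s_k:=0$ for all other $k$. Let

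$$\beta:=\max_{\|h\|=1}\|(s_k(h))_k\|_{5/2}.$$

The identity $R_kh=h-R_k\mathbf E_kh$ gives

$$s_{k_a}(h)\le\|(\mathbf E_{k_{a+1}}-\mathbf E_{k_a})h\|+s_{k_a}(\mathbf E_{k_a}h).$$

By the hypothesis and (7), $\beta\le\frac1{54}+\frac{27}{54}\beta$. Hence $\beta\le1/27$.

A second application of (7) gives $\|(s_k(\mathbf b_k))_k\|_{5/2}\le V_2(\mathbf b)$. The last term inside the brackets in (12) vanishes for $a=0$ and has norm $s_{k_a}(\mathbf b_{k_a})$ otherwise. Therefore $V_{5/2}(y)\le\frac{54}{53}\cdot2V_2(\mathbf b)$. □

**Lemma 6** (one epoch)**.** *Let $0<\rho\le\rho_*$. If an epoch begins with $\mathcal E(v)\le1/216$ and $\mathcal B(v)\le\rho/12$, then its iterates satisfy $V_{5/2}(y)\le\rho$.*

*Proof.* We start with an observation. Suppose vectors $c_j,c_j'$ satisfy $\sum_j(|u^\top c_j|+|u^\top c_j'|)\le B$ for all unit $u$. Then

$$V_2\Big(\Big(\sum_{j<k}c_j'+\sum_{j\ge k}c_j\Big)_k\Big)\le2B.\tag{13}$$

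Indeed, in any partition the first increment has norm at most $B$. The other increments are sums of $c_j'-c_j$ over disjoint blocks, so every signed sum of them has norm at most $B$. Averaging over independent signs shows that their squared norms sum to at most $B^2$.

We now prove $V_{5/2}(y_1,\dots,y_k)\le\rho$ by induction on $k$. Extend $y_1,\dots,y_{k-1}$ to a sequence $\tilde y$ of length $n$ by repeating its last term. For $k=1$, take $\tilde y:=0$. Then $V_{5/2}(\tilde y)\le\rho$, and Lemma 4 gives $\mathcal E(\tilde y)\le1/216$ and $\mathcal B(\tilde y)\le\rho/12$.

Form $\mathbf E$ and $\mathbf b$ as in (5), with $\tilde y$ in place of $y$. By (13), $V_2(\mathbf Eh)\le\|h\|/54$ and $V_2(\mathbf b)\le\rho/3$. By Lemma 5, the solutions of these $n$ systems have $V_{5/2}\le\rho$. The first $k$ systems are the original ones, so their solutions are $y_1,\dots,y_k$. □

### A.5 Proof of the theorem

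*Proof.* Let $C:=\sqrt{288K}$. Choose $c\le1/216$ so that $6\theta^2\le\rho_*$ and $q\le1/2$ for all $\theta\le c$. Define

$$\rho_1:=6\theta^2,\qquad\rho_{t+1}:=12\rho_t\,\omega(\rho_t).$$

Then $\rho_t^2\le\rho_{t+1}\le\rho_t\le\rho_*$ for all $t$.

By Lemma 1, the first epoch meets the hypotheses of Lemma 6 with $\rho=\rho_1$. If epoch $t$ meets them with $\rho_t$, then its iterates have $V_{5/2}\le\rho_t$. By Lemma 4, epoch $t+1$ then meets them with $\rho_{t+1}$. The quantities $\mathcal E$ and $\mathcal B$ do not depend on the labeling, so the order may change between epochs. Thus every iterate of epoch $t$ has norm at most $\rho_t$.

Put $\xi_t:=24\,\omega(\rho_t)\ge\rho_t$. Since $\log_2(1/\rho_{t+1})\le2\log_2(1/\rho_t)$, we have $\xi_{t+1}\le\xi_t^2$. Also $\xi_1\le288K\theta^2\log_2(1/\theta)=q^2$. Hence $\rho_t\le q^{2^t}$, and multiplying by $r_*$ gives (3). The statements about $r_k$ follow from its definition. □

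## B Linear models: proof

We keep the notation of Section A.1. Put $\hat a_i:=(L_i/(n\bar M))^{1/3}Sa_i$, so that $p_i(h)=|\hat a_i^\top h|$. For each $v$ there are scalars $\alpha,\alpha'$ with

$$E_i(v)=\alpha\,\hat a_i\hat a_i^\top,\quad|\alpha|\le|\hat a_i^\top v|,\qquad b_i(v)=\alpha'\hat a_i,\quad|\alpha'|\le\tfrac12|\hat a_i^\top v|^2.\tag{14}$$

By (4) and duality, $\|\sum_jw_j\hat a_j\|\le\|w\|_{3/2}$ for all $w\in\mathbf R^n$.

### B.1 Auxiliary lemma

**Lemma 7** (Christ–Kiselev estimate [11])**.** *Suppose $\|(d_k^\top h)_k\|_3\le\beta\|h\|$ for all $h$, and let $(Tw)_k:=d_k^\top\sum_{j<k}w_j\hat a_j$. Then $\|Tw\|_3\le5\beta\|w\|_{3/2}$. The same bound holds for sums over $j\ge k$.*

*Proof.* We use induction on the number of nonzero entries of $w$. Let $W:=\sum_j|w_j|^{3/2}>0$, and let $t$ be the first index with $\sum_{j\le t}|w_j|^{3/2}>W/2$. Let $w^-$ and $w^+$ be the restrictions of $w$ to $j<t$ and to $j>t$. Each has fewer nonzero entries, and $\|w^\pm\|_{3/2}\le(W/2)^{2/3}$.

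For $k\le t$ we have $(Tw)_k=(Tw^-)_k$. For $k>t$ we have $(Tw)_k=(Tw^+)_k+d_k^\top\sum_{j\le t}w_j\hat a_j$. Hence

$$\|Tw\|_3\le\beta W^{2/3}+2^{1/3}\cdot5\beta(W/2)^{2/3}\le5\beta W^{2/3}.$$

For sums over $j\ge k$ the argument is the same, with the extra term $d_k^\top\sum_{j\ge t}w_j\hat a_j$ appearing for $k\le t$. □

### B.2 Proof of the theorem

*Proof.* Put $\mathcal R(v):=\|(\hat a_i^\top v_i)_i\|_3$. With $r$ and $\delta$ as in Lemma 1, Minkowski's inequality shows that the initial centers satisfy

$$\mathcal R\le\bar M^{2/3}\big(\bar M^{1/3}r+M^{1/3}\delta\big)/\mu_*\le\theta .$$

Suppose an epoch begins with $\mathcal R(v)\le\rho\le1/15$. We show by induction on $k$ that $\|(\hat a_j^\top y_j)_{j\le k}\|_3\le5\rho^2$.

Let $\tilde y:=(y_1,\dots,y_{k-1},0,\dots,0)$, so that $\mathcal R(\tilde y)\le5\rho^2\le\rho/3$. Form $\mathbf E_s$ and $\mathbf b_s$ as in (5), with $\tilde y$ in place of $y$. This leaves the first $k$ systems unchanged. By (14) and Hölder's inequality,

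$$\|\mathbf E_s\|\le\tfrac43\rho\le\tfrac4{45},\qquad\|\mathbf b_s\|\le\tfrac12\big(\rho^2+\tfrac19\rho^2\big)=\tfrac59\rho^2.\tag{15}$$

Let $d_s:=(I+\mathbf E_s)^{-1}\hat a_s$ and $\beta:=\max_{\|h\|=1}\|(d_s^\top h)_s\|_3$. Since $\mathbf E_s$ is symmetric,

$$d_s^\top h=\hat a_s^\top h-d_s^\top\mathbf E_sh .$$

For unit $h$, the vector $\mathbf E_sh$ is the sum of a combination of the $\hat a_j$ over $j<s$ and one over $j\ge s$. Their coefficient vectors do not depend on $s$ and have $\ell_{3/2}$-norms at most $\rho/3$ and $\rho$. Lemma 7 gives $\beta\le1+5\beta\cdot\frac43\rho\le1+\frac49\beta$, so $\beta\le9/5$.

Applying Lemma 7 to the two parts of $\mathbf b_s$ now gives

$$\|(d_s^\top\mathbf b_s)_s\|_3\le5\cdot\tfrac95\cdot\tfrac59\rho^2=5\rho^2.$$

For $s\le k$ we have $d_s^\top\mathbf b_s=\hat a_s^\top y_s$, which completes the induction. Also, (15) gives $\|y_k\|\le\rho^2$.

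Thus epoch $t$ begins with $5\mathcal R\le(5\theta)^{2^{t-1}}$, and its iterates have norm at most $(5\theta)^{2^t}/25$. This proves (3) with $q=5\theta$. □

## C Lower bounds: proof

### C.1 A cycle in the plane

*Proof of Theorem 3(a).* Let

$$w_i:=\big(\cos(\pi i/m),\sin(\pi i/m)\big),\qquad e_i:=m(w_{i+1}-w_i),\qquad a_i:=w_i-4e_i .$$

Then $w_{m+1}=-w_1$, $\|e_i\|\le\pi$ and $a_i^\top w_i\ge1$.

Fix a smooth even convex function $\psi$ with $\psi(0)=0$, $\psi''\le2$, and $\psi'(t)=1$ for $t\ge1$. Put

$$\gamma_i^0(x):=\tfrac14\big[\psi(a_i^\top x)-\psi(w_i^\top x)\big].$$

Then $\nabla^2\gamma_i^0\succeq-\frac12I$, $\nabla\gamma_i^0(\pm w_i)=\mp e_i$ and $\nabla^2\gamma_i^0(\pm w_i)=0$. The derivatives of $\gamma_i^0$ of orders one to three are bounded by absolute constants.

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. Define

$$\gamma_i(x):=e_i^\top x+\chi(x/R)\big[\gamma_i^0(x)-e_i^\top x\big].$$

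The bracket vanishes at $0$ and has bounded gradient, so $\nabla^2\gamma_i=\chi(x/R)\nabla^2\gamma_i^0+O(1/R)$ uniformly. Choose an absolute $R\ge2$ for which $\nabla^2\gamma_i\succeq-I$.

Take $\mu=1$, $f_i:=\frac nm\big(\frac12\|x\|^2+\gamma_i\big)$ for $i\le m$, and $f_i:=0$ for $i>m$. These functions are convex, and $x^*=0$. For an absolute constant $C_0$ we have $\bar M\le(m/n)M\le C_0$.

Let $\|x_0\|\ge2R$. At $x_0$, just as at $-w_i$, the function $\gamma_i$ has gradient $e_i$ and zero Hessian. While each center $v^i$ with $i\le m$ lies in $\{x_0,\pm w_i\}$, the model minimizer is

$$-\frac1{2m}\sum_{i\le m}\nabla\gamma_i(v^i).$$

Initially it equals $-\frac12(w_{m+1}-w_1)=w_1$. Moving center $i$ to $w_i$ changes it by $e_i/m=w_{i+1}-w_i$. The first epoch therefore visits $w_1,\dots,w_m$ and leaves the minimizer at $-w_1$. By symmetry, $x_{k+n}=-x_k$ for all $k\ge1$. Since $\|x_k\|=1$, NIM does not converge.

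Because $\mu_*/\bar M\ge1/C_0$, this covers every $x_0$ with $\|x_0\|\ge2RC_0\mu_*/\bar M$. Finally, Theorem 1 applied at $\|x_0\|=2R$ forces $2R\bar M>c$. Hence $n/m\le M/\bar M\le(2RC_0/c)\,n/m$, and we may take $C':=2RC_0/c$. □

### C.2 Divergence on a quadratic objective

*Proof of Theorem 3(b).* Define $\zeta_0:=1$, $\zeta_1:=0$ and $\zeta_{k+1}:=-2(\zeta_k+\zeta_{k-1})$. The sequence begins $1,0,-2,4$ and satisfies $\zeta_{k+4}=-4\zeta_k$. Its terms of even index are $(-4)^j$ and $-2(-4)^j$. Its terms of odd index are $0$ and $4(-4)^j$. These two sets of integers are disjoint.

Put $\sigma_j:=-1$ if the integer $j$ is a term of odd index, and $\sigma_j:=1$ otherwise. Choose an even Lipschitz function $\kappa$ supported in $[-\frac12,\frac12]$, with $|\kappa|\le\kappa(0)=1$ and $\int\kappa=0$. Define $\gamma$ by

$$\gamma(0)=\gamma'(0)=0,\qquad\gamma''(x)=4\sum_{j\in\mathbf Z}\sigma_j\kappa(x-j).$$

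Then $\gamma'$ vanishes at every integer.

Take $\mu=1$, $f_1:=2x^2+\gamma$ and $f_2:=2x^2-\gamma$. Both components are convex with Lipschitz second derivatives, and $f=\frac52x^2$. Moreover, $f_1''(\zeta_k)=0$ for odd $k$, and $f_2''(\zeta_k)=0$ for even $k$.

From $x_0=1$, the first step is a Newton step on $f$, so $x_1=0$. By induction, every later step has zero component Hessians at both centers and solves $x_{k+1}+2(x_k+x_{k-1})=0$. Thus $x_k=\zeta_k$, which is unbounded.

Replacing each $f_i$ by $r^2f_i(\cdot/r)$ leaves $f$ unchanged and moves the starting point to $r$. □
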